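# Communication Bounds for Adaptive Confidence Intervals in Federated Experiments

Claude

*Autonomous unpublished manuscript*

**Abstract.** An A/B test run through secure aggregation has to deliver an error bar as well as an estimate. Chen et al. (2023) obtain both under distributed differential privacy (DP), with about $4\log_2 n$ bits from each of $n$ users per arm. We ask how many bits are needed. Our model has i.i.d. bounded outcomes, one round of aggregation over any finite abelian group, and arbitrary local randomizers that share no randomness. A confidence interval is *adaptive* if its length is at most $K\sigma/\sqrt n$ with probability $1-\beta$, for every outcome variance $\sigma^2$ down to order $1/n$.

For every fixed $K$ and confidence level, we prove that adaptive intervals need $(5/2-o(1))\log_2 n$ bits per user as $n\to\infty$ and then $\beta\to0$, even without privacy. A point estimate of the same accuracy is known to need only $(3/2)\log_2 n+O(1)$ bits. When each arm's mean is within one standard deviation of zero, a pure DP protocol attains the constant $5/2$ with intervals of asymptotically Wald length. For unrestricted bounded outcomes the constant lies between $5/2$ and $3$. On the restricted class, controlling only the expected length lowers the cost to $(3/2+O(1/\log K))\log_2 n$.

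## 1 Introduction

Randomized experiments on user data are increasingly run without collecting that data. In secure aggregation (SecAgg; Bonawitz et al., 2017), each user encodes an outcome as an element of a finite group $G$, and the server learns only the sum. If users also add a little noise, the sum is differentially private. A masked message occupies $\log_2|G|$ bits, so the group determines the payload.

An experimenter acts on a confidence interval (CI), and a useful CI shrinks with the unknown variance of the outcomes. Chen et al. (2023) construct such intervals for the average treatment effect by aggregating first and second moments with the Poisson-binomial mechanism (PBM). They observe that the second moment needs very little of the privacy budget. It still takes half of the communication. To estimate a moment within $O(1/n)$, PBM uses a modulus of order $n^2$, so the two moments cost $4\log_2 n+O(1)$ bits.

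One might hope to make the second moment nearly free in communication too. A constant-factor estimate of the variance suffices for an interval of optimal order, and such an estimate is only $O(\log\log n)$ bits long. We show that this hope fails. An interval that is rarely too long, by whatever constant factor, costs as much as a mean estimate together with an exact counter up to $n$.

All our results concern the population effect, outcomes in $[-1,1]$, and one-round protocols without shared randomness. Let $\mathcal P_0$ be the class of laws whose mean is within one standard deviation of zero. We prove the following.

- **Lower bound.** Adaptive intervals over $\mathcal P_0$ need $(5/2-o(1))\log_2 n$ bits once the probability of excess length is small (Theorem 3.1). This holds for every constant inflation of the length and every confidence level.
- **Matching protocol.** With $(5/2)\log_2 n+O(1)$ bits, a pure DP protocol attains the Wald length on $\mathcal P_0$. With $3\log_2 n+O(1)$ bits it does so for all laws (Theorem 4.1).
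- **Expected length is cheaper.** On $\mathcal P_0$, expected length $K\sigma/\sqrt n$ can be had with $(3/2+O(1/\log K))\log_2 n$ bits for large $K$ (Theorem 4.2). Two standard notions of a short interval thus require polynomially different group sizes.

The lower bound is the main contribution. The protocols are assembled from known parts.

### 1.1 Related Works

**Private summation and intervals.** Balle et al. (2020) sum bounded reals with constant error and modulus $O(n^{3/2})$, using a noise decomposition of Goryczka and Xiong (2017). We use their mechanism. PBM is due to Chen et al. (2022b). Karwa and Vadhan (2017) bound the length of private CIs with a trusted curator, where communication is unconstrained.

**Communication under SecAgg.** The general lower bounds of Chen et al. (2022a, 2022c) count the bits needed to describe the server's answer. A suitably rounded interval takes only $(1+o(1))\log_2 n$ bits, so this approach cannot reach our bound. Azimi-Abarghouyi (2026) proves an overhead of $\frac12\log_2 n$ bits per separately released digit, for a specific digit encoding. Ullah et al. (2023) show that one-round unbiased protocols cannot adapt their message length to the norm of a high-dimensional mean. We know of no earlier bound separating intervals from point estimates under SecAgg.

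**Approximate counting.** A streaming algorithm can count to $n$ within a constant factor, with failure probability $\beta$, in $O(\log\log n+\log\log(1/\beta))$ bits (Morris, 1978; Nelson and Yu, 2020). When deletions are allowed, norm estimation needs logarithmic space (Kane et al., 2010). Such bounds do not identify the leading constant, which is the issue here. Our protocol for expected length uses the geometric sampling of Flajolet and Martin (1985).

**Analytic tools.** Lemma A.4 is a quantitative variant of Beurling's gap theorem and follows its harmonic-measure proof (see Koosis, 1988). We also use the level-set idea of Halász (1977), Kerstan's expansion for Poisson approximation (see Roos, 2015), and the integration argument of Pratt (1961).

## 2 Problem Setup and Preliminaries

The test and control arms have $n$ users each, numbered within their arm. Outcomes are independent, lie in $[-1,1]$, and have law $P_{\mathsf t}$ or $P_{\mathsf c}$ according to the arm. Define
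$$\Delta\triangleq\mathbb E_{P_{\mathsf t}}X-\mathbb E_{P_{\mathsf c}}X,\qquad \sigma^2\triangleq\mathrm{Var}(P_{\mathsf t})+\mathrm{Var}(P_{\mathsf c}).$$
The Wald interval for $\Delta$ has asymptotic length $2z_{1-\alpha/2}\sigma/\sqrt n$.

The class $\mathcal P_0$ consists of the laws with $(\mathbb EX)^2\le\mathrm{Var}(X)$. By Cauchy–Schwarz, it contains every law with $\Pr\{X=0\}\ge1/2$, such as net spending when most users buy nothing.

### 2.1 Secure aggregation and DP

A *protocol* consists of a finite abelian group $G$, a randomizer $\mathcal M_i:[-1,1]\to G$ for each user, and a decoder. The randomizers may depend on the user, the arm and $n$, and their coins are independent. The decoder sees the sum of the messages in each arm and returns an interval $\mathcal I$, possibly at random. The protocol is *$\varepsilon$-DP* if changing one outcome changes the probability of any pair of sums by a factor of at most $e^\varepsilon$.

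**Definition 2.1 (Adaptive CI).** A protocol is *$(\alpha,\beta,K,T)$-adaptive* over a class $\mathcal P$ if, for all $P_{\mathsf t},P_{\mathsf c}\in\mathcal P$ with $n\sigma^2\ge T$,
$$\Pr\{\Delta\in\mathcal I\}\ge1-\alpha\qquad\text{and}\qquad\Pr\{|\mathcal I|>K\sigma/\sqrt n\}\le\beta .$$

The constant $T$ excludes the regime in which privacy noise of order $1/n$ dominates sampling error.

## 3 A Communication Lower Bound

**Theorem 3.1.** Fix $\alpha\in(0,1)$, $K>0$ and $\gamma\in(0,1/100)$. There is $\beta=\beta(\alpha,K,\gamma)>0$ such that, for every $T>0$ and all sufficiently large $n$, every protocol that is $(\alpha,\beta,K,T)$-adaptive over $\mathcal P_0$ satisfies
$$|G|\ge n^{5/2-25\gamma}.$$
If we assume only $\beta\le(1-\alpha)/8$, then $|G|\ge n^{3/2-11\gamma}$ for all sufficiently large $n$.

No privacy is assumed, and the bounds carry over to any class containing $\mathcal P_0$. The proof is in Appendix B.1. We outline it here.

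Let $F(\tau)$ be the probability of a long interval when about $\tau$ users have outcome $\pm1$. The length requirement keeps $F$ almost zero on an initial range of $\tau$. Coverage forces it to rise a constant factor later. After Poissonization, $F$ is a sum of exponentials, one for each character of $G$. Such a sum can be this flat only if its exponents approach the imaginary axis at almost every dyadic height.

A character with a nearly imaginary exponent rotates steadily as $\tau$ grows, so we call it a *clock*. The group size then comes from three factors.

1. There are clocks at almost all scales, and their products give about $n$ distinct characters.
2. Locating the mean requires about $\sqrt n$ further characters, whose products with the first family are all distinct.
3. All these characters ignore outcomes of size about $n^{-1/2}$. The protocol must resolve such outcomes when the variance is small, so only about a $1/n$ fraction of its characters can ignore them.

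## 4 Discrete DP Mechanisms for Adaptive CIs

Fix $\varepsilon>0$. For an integer $k\ge1$, the mechanism $\mathsf{Sum}_k$ (Balle et al., 2020) takes inputs $y_i\in[-1,1]$. User $i$ rounds $ky_i$ without bias to an adjacent integer, adds $\zeta_i-\zeta_i'$, and reduces modulo $4nk+1$. The variables $\zeta_i,\zeta_i'$ are independent, with generating function
$$s\mapsto\Big(\frac{1-\lambda}{1-\lambda s}\Big)^{1/n},\qquad\lambda=e^{-\varepsilon/(4k)}.$$
The server lifts the sum to $[-2nk,2nk]$ and divides by $k$.

### 4.1 Intervals of Wald length

> **Algorithm 1: Adaptive CI with distributed DP**
>
> **Parameters:** a multiplier $z$ and a resolution $k_2$.
>
> 1. In each arm $j$, apply $\mathsf{Sum}_{\lceil\sqrt n\rceil}$ to the $X_i$ to obtain $\hat m_j$.
> 2. In the same round, apply $\mathsf{Sum}_{k_2}$ to the $X_i^2$ to obtain $\hat q_j$.
> 3. Set $\hat v=\max\{0,\sum_j(\hat q_j-\hat m_j^2/n)\}$.
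>
> **Return:** $(\hat m_{\mathsf t}-\hat m_{\mathsf c}\pm z\sqrt{\hat v})/n$.

**Theorem 4.1.** Algorithm 1 is $\varepsilon$-DP. Let $z_{1-\alpha/2}<z<K/2$ and $\beta>0$. There is $T$, independent of $n$, such that:

1. with $k_2=1$, it is $(\alpha,\beta,K,T)$-adaptive over $\mathcal P_0$ and $|G|=O(n^{5/2})$;
2. with $k_2=\lceil\sqrt n\rceil$, it is $(\alpha,\beta,K,T)$-adaptive over all laws on $[-1,1]$ and $|G|=O(n^3)$.

The proof is in Appendix B.2.

### 4.2 Intervals that are short in expectation

**Theorem 4.2.** There are constants $C=C(\alpha)$ and $T=T(\alpha,\varepsilon)$ with the following property. For every $\Lambda\ge2$, some $\varepsilon$-DP protocol with
$$\log_2|G|\le\tfrac32\log_2 n+C\Big(1+\frac{\log n}{\log\Lambda}\Big)$$
has coverage at least $1-\alpha$ and $\mathbb E|\mathcal I|\le C\sqrt\Lambda\,\sigma/\sqrt n$ whenever $P_{\mathsf t},P_{\mathsf c}\in\mathcal P_0$ and $n\sigma^2\ge T$.

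The proof is in Appendix B.3. To compare the two criteria, fix $\alpha$. Let $g_n(K,\beta,T)$ be the least group size of an $(\alpha,\beta,K,T)$-adaptive protocol over $\mathcal P_0$, and put
$$e(K,\beta)\triangleq\lim_{T\to\infty}\liminf_{n\to\infty}\frac{\log g_n(K,\beta,T)}{\log n}.$$

**Corollary 4.3.** Whether or not $\varepsilon$-DP is required,
$$\lim_{\beta\to0}e(K,\beta)=\tfrac52\quad\text{for }K>2z_{1-\alpha/2},\qquad\lim_{K\to\infty}e(K,\beta)=\tfrac32\quad\text{for }0<\beta\le\tfrac{1-\alpha}8 .$$

**Proof.** Theorem 3.1 gives both lower bounds. The upper bounds follow from Theorem 4.1, and from Theorem 4.2 with Markov's inequality. ∎

In particular, $\beta$ must depend on $K$ in Theorem 3.1. We leave open the gap between $5/2$ and $3$ for unrestricted means, and the effect of shared randomness or further rounds.

## A Random Sums in Finite Abelian Groups

For the randomizers of one arm, define
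$$Y(x)\triangleq\mathcal M_\iota(x)-\mathcal M'_\iota(0),$$
where $\iota$ is uniform on $[n]$ and the prime denotes a run with fresh coins.

**Lemma A.1 (Poissonization).** Let $S$ be the sum of the messages when the outcomes have law $(1-p)\delta_0+pQ$. Let $V$ be the sum when all outcomes are zero. Independently of $V$, let $W$ be a sum of $\mathrm{Poisson}(pn)$ independent copies of $Y(X)$, where $X\sim Q$. If $p\ln|G|\le1/25$, then
$$d_{\rm TV}(S,V+W)\le3\sqrt{p\ln|G|}.$$

**Proof.** We may assume $|G|\ge2$, so $p\le1/3$. Independently draw $Z_i\sim\mathcal M_i(0)$, $Z_i^*\sim\mathcal M_i(X_i)$ with $X_i\sim Q$, and a set $R$ containing each index independently with probability $p$. Then $S$ has the law of $V+W_0$, where $V=\sum_iZ_i$ and $W_0=\sum_{i\in R}(Z_i^*-Z_i)$.

Since the $Z_i$ are independent, $I(V;Z_i\mid Z_A)=I(V,Z_A;Z_i)$ increases with the set $A\not\ni i$. The chain rule therefore gives
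$$I(V;W_0)\le I(V;Z_R\mid R)\le p\sum_iI(V;Z_i\mid Z_1,\dots,Z_{i-1})\le p\ln|G|.$$
By Pinsker's inequality, making $V$ and $W_0$ independent costs at most $\sqrt{p\ln|G|/2}$ in total variation.

It remains to compare $W_0$ with $W$. Products of measures below are convolutions, and $\|\cdot\|$ is the $\ell_1$ norm. Let $\mu_i$ be the law of $Z_i^*-Z_i$, and put $\nu_i=\mu_i-\delta_0$ and $\Pi_u=\exp(up\sum_i\nu_i)$. Then $W_0$ has law $\prod_i(\delta_0+p\nu_i)$ and $W$ has law $\Pi_1$.

For $u>0$, the entropy of $\Pi_u$ has derivative
$$p\sum_i\mathbb E_{y\sim\mu_i}\mathrm{KL}(\delta_y\Pi_u\,\|\,\Pi_u).$$
This is nonincreasing in $u$ by data processing, so it is at most $\ln|G|/u$. Pinsker's inequality and convexity give
$$p\sum_i\|\nu_i\Pi_u\|^2\le2\ln|G|/u.$$

Next, $(\delta_0+p\nu_i)e^{-p\nu_i}=\delta_0+p^2\nu_i^2\omega_i$, where $\omega_i=-\int_0^1ue^{-up\nu_i}\,du$ has norm at most $e^{2p}/2\le1$. Expand the product over $i$. In each term of degree $k$, split $\Pi_1$ into $2k$ copies of $\Pi_{1/(2k)}$. This yields
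$$\Big\|\prod_i(\delta_0+p\nu_i)-\Pi_1\Big\|\le\sum_{k\ge1}\frac1{k!}\Big(p^2\sum_i\|\nu_i\Pi_{1/(2k)}\|^2\Big)^k\le\sum_{k\ge1}(4ep\ln|G|)^k.$$
Half of the right side is at most $2\sqrt{p\ln|G|}$. ∎

**Lemma A.2 (Characters).**

(a) For every nonempty set $\mathcal B$ of characters there is $E\subseteq G$ with $|E|\le4|G|/|\mathcal B|$ such that every random $W\in G$ satisfies
$$\Pr\{W\notin E\}\le2\max_{\chi\in\mathcal B}|1-\mathbb E\chi(W)|.$$

(b) Let $Y\in G$ be random and $\psi(\chi)=1-\mathbb E\chi(Y)$. For any characters $\chi_1,\dots,\chi_k$,
$$\Big|\psi\Big(\prod_j\chi_j\Big)-\sum_j\psi(\chi_j)\Big|\le\Big(\sum_j\sqrt{\operatorname{Re}\psi(\chi_j)}\Big)^2.$$

**Proof.** (a) Put $g=|\mathcal B|^{-1}\sum_{\chi\in\mathcal B}\chi$ and $E=\{\operatorname{Re}g\ge1/2\}$. Parseval's identity gives $\sum_x|g(x)|^2=|G|/|\mathcal B|$, which bounds $|E|$. Then apply Markov's inequality to $1-\operatorname{Re}g(W)\ge0$.

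(b) For unit complex numbers, telescoping gives
$$\Big|1-\prod_jw_j-\sum_j(1-w_j)\Big|\le\sum_{i<j}|1-w_i|\,|1-w_j|.$$
Take $w_j=\chi_j(Y)$, and use Cauchy–Schwarz with $\mathbb E|1-\chi(Y)|^2=2\operatorname{Re}\psi(\chi)$. ∎

**Lemma A.3 (Atoms move slowly).** If $(A_\theta)$ is a rate-one compound Poisson process on $G$, then $|\partial_\theta\Pr\{A_\theta=x\}|\le6/\theta$ for all $x\in G$ and $\theta>0$.

**Proof.** Let $Y$ be a jump and $\psi(\chi)=1-\mathbb E\chi(Y)$. Put $d(\chi)=\|1-\chi(Y)\|_{L^2}=\sqrt{2\operatorname{Re}\psi(\chi)}$. Then $d(\chi\chi')\le d(\chi)+d(\chi')$ and $d(\bar\chi)=d(\chi)$.

Fix $\rho>0$. Let $\mathcal D=\{d\le\rho\}$, let $\Gamma$ be the group it generates, and let
$$w=\Pr\{\chi(Y)\ne1\text{ for some }\chi\in\Gamma\}.$$
Cauchy–Schwarz gives $|\psi|\le\rho\sqrt w$ on $\mathcal D$.

The average of $d^2$ over $\Gamma$ is $2w$, so some product of elements of $\mathcal D$ has $d\ge\sqrt{2w}$. Along its partial products, $d$ rises by at most $\rho$ at each step. Hence for every integer $0\le j\le\sqrt{2w}/(3\rho)$ there is $\xi_j$ with $3j\rho\le d(\xi_j)<(3j+1)\rho$.

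The sets $\xi_j\mathcal D$ are disjoint, so $|\mathcal D|\sqrt w\le3\rho|G|$. Taking $\rho^2=2q$ gives
$$\frac1{|G|}\sum_{\operatorname{Re}\psi(\chi)\le q}|\psi(\chi)|\le6q.$$
Fourier inversion now yields
$$|\partial_\theta\Pr\{A_\theta=x\}|\le\frac1{|G|}\sum_\chi|\psi(\chi)|e^{-\theta\operatorname{Re}\psi(\chi)}\le\int_0^\infty6q\,\theta e^{-\theta q}\,dq=\frac6\theta.\qquad∎$$

**Lemma A.4 (Flat sums have few spectral gaps).** For $M\ge1$, $c_0\in(0,1)$ and $\eta\in(0,1/2]$ there is $Q=Q(M,c_0,\eta)$ with the following property. Let $L$ be a positive integer, and let $F(y)=\sum_ja_je^{-yz_j}$ be a finite sum with $\operatorname{Re}z_j\ge0$ and $\sum_j|a_j|\le M$. Suppose that
$$|F|\le e^{-2^L}\ \text{on }[0,1],\qquad\Big|\int_0^\infty F(y)e^{-2y}\,dy\Big|\ge c_0.$$
Then, for all but at most $Q$ values $\ell\in[L]$, some $z_j$ satisfies
$$\operatorname{Re}z_j\le\eta2^\ell\qquad\text{and}\qquad2^\ell\le|\operatorname{Im}z_j|\le2^{\ell+1}.$$

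**Proof.** Put $g(w)=M^{-1}\sum_ja_j/(w+z_j)$. For $\operatorname{Re}w>0$ this is the Laplace transform of $F/M$. We have $|g|\le1$ on $\operatorname{Re}w\ge1$, and $|g(2)|\ge c_0/M$.

Suppose the conclusion fails at some $\ell$ with $R=2^\ell\ge2/\eta$. Let $\Omega=[-\eta/2,1]+i[5/4,7/4]$. Every point $-z_j$ is at distance at least $\eta R/2\ge1$ from $R\Omega$, so $g$ is analytic there and $|g|\le1$. On the right edge of $R\Omega$, splitting the Laplace integral at $y=1$ gives
$$|g|\le\frac{e^{-2^L}+Me^{-R}}{MR}\le e^{-R}.$$

The harmonic function
$$\omega(x+iy)=\frac{\sinh(2\pi x+\pi\eta)}{\sinh(2\pi+\pi\eta)}\cos\big(2\pi(y-\tfrac32)\big)$$
is at most $1$ on the right edge of $\Omega$ and vanishes on the other edges. By the maximum principle, $\ln|g(Rw)|\le-R\omega(w)$ on $\Omega$. In particular,
$$\ln|g(1+iy)|\le-\omega_0R\quad\text{for }y\in[4R/3,5R/3],\qquad\omega_0=\frac{\sinh\pi\eta}{2\sinh(2\pi+\pi\eta)}.$$

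The Poisson–Jensen inequality for a bounded analytic function on a half-plane states that
$$\ln|g(2)|\le\frac1\pi\int_{\mathbb R}\frac{\ln|g(1+iy)|}{1+y^2}\,dy.$$
The integrand is nonpositive. The intervals $[4R/3,5R/3]$ are disjoint, and each failing $\ell$ with $R\ge2/\eta$ contributes at most $-\omega_0/(12\pi)$. We may therefore take $Q=\log_2(2/\eta)+12\pi\ln(M/c_0)/\omega_0$. ∎

## B Omitted Proofs

### B.1 Proof of Theorem 3.1

Set
$$N=n^{1-\gamma},\qquad h=N^{-1/2+3\gamma},\qquad\kappa=(1-\alpha)/2.$$
We may assume $|G|\le N^4$ and $K\ge1$. For now, suppose only that $0<\beta\le\kappa/4$. All estimates hold for sufficiently large $n$, uniformly over protocols. The *logarithmic measure* of a set of scales is its measure under $dt/t$.

**Reduction to random walks.** Let $A,B,C$ be independent rate-one compound Poisson processes built from the randomizers of the test arm. Their jumps are, respectively, $Y(h)$, $Y(\pm1)$ with a uniform sign, and $Y(1)$. For $\theta,\tau,u\ge0$, put
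$$W=A_\theta+B_\tau+C_u,\qquad m=\theta h+u,\qquad v=\theta h^2+\tau+u.$$

Suppose $\theta+\tau+u\le5N$ and $v\ge2T$. Let all control outcomes be zero. Let $P_{\mathsf t}$ put masses $\theta/n$, $(\tau/2+u)/n$ and $\tau/(2n)$ on $h$, $1$ and $-1$, and the rest on zero. Both laws belong to $\mathcal P_0$. Moreover, $n\Delta=m$ and $n\sigma^2=v-m^2/n\in[v/2,v]$.

For $x\in G$, define a random interval $J(x)$ as follows. Add to $x$ a fresh test-arm sum of all-zero outcomes, simulate the control arm, run the decoder, and multiply its output by $n$. Lemma A.1 applies with $p\le5n^{-\gamma}$ and gives
$$\Pr\{m\in J(W),\ |J(W)|\le K\sqrt v\}\ge\kappa,\qquad\Pr\{|J(W)|>K\sqrt v\}\le2\beta.\tag{1}$$

Coverage also forces some intervals to be long. For $\theta\le N$ and $2T\le\tau\le N$,
$$\Pr\{|J(A_\theta+B_\tau)|\ge\kappa^2\sqrt\tau/8\}\ge\kappa/4.\tag{2}$$
To see this, let $0\le u\le u_0=\kappa\sqrt\tau/2$. Adding $C_u$ changes the number of jumps of type $Y(1)$ from $\mathrm{Poisson}(\tau/2)$ to $\mathrm{Poisson}(\tau/2+u)$. By Pinsker's inequality, these laws differ by at most $u/\sqrt{2\tau}\le\kappa/2$ in total variation. So (1) gives $\Pr\{\theta h+u\in J(A_\theta+B_\tau)\}\ge\kappa/2$.

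Integrate this over $u$. The length of $J(A_\theta+B_\tau)\cap[\theta h,\theta h+u_0]$ has mean at least $\kappa u_0/2$ and never exceeds $u_0$. It is therefore at least $\kappa u_0/4$ with probability at least $\kappa/4$, which proves (2).

**Regular scales.** Define
$$a(\chi)=1-\mathbb E\chi(Y(h)),\qquad b(\chi)=1-\mathbb E\chi(Y(\pm1)),$$
so that $\mathbb E\chi(A_\theta+B_\tau)=e^{-\theta a(\chi)-\tau b(\chi)}$. Call $\chi$ *quiet* if $|a(\chi)|\le N^{-1+2\gamma}$. For $1\le t\le N$, put
$$s(t)=N^{1-\gamma}t^\gamma,\qquad\|\chi\|=\max\{|b(\chi)|,\ (N^{1-\gamma}|a(\chi)|)^{1/\gamma}\},$$
$$\mathcal B(t)=\{\chi:t\|\chi\|\le1\},\qquad\Phi(t)=\sum_\chi\max\{1,t\|\chi\|\}^{-D},\qquad D=8/\gamma.$$
Thus $\chi\in\mathcal B(t)$ exactly when $t|b(\chi)|\le1$ and $s(t)|a(\chi)|\le1$.

Call $t$ *regular* if $\Phi(t)\le2|\mathcal B(t)|$. The function $\Phi$ is continuous, nonincreasing and between $1$ and $N^4$. Apart from finitely many points,
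$$-t\Phi'(t)=D(\Phi(t)-|\mathcal B(t)|).$$
So $-t\Phi'/\Phi\ge D/2$ at irregular scales, and these have logarithmic measure at most $\gamma\ln N$.

We smooth the walks by randomizing their times. Let $r=\lceil D/\gamma\rceil$. Let $\upsilon,\upsilon'$ be independent, each the average of $r$ independent uniform variables on $[0,1]$. For $0<\delta\le1$, define
$$U_{t,\delta}=A_{\delta s(t)\upsilon}+B_{\delta t(1+\upsilon')}.$$
When $\operatorname{Re}z\ge0$, we have $|\mathbb Ee^{-z\upsilon}|\le\min\{1,2r/|z|\}^r$. Hence
$$|\mathbb E\chi(U_{t,\delta})|\le\frac{(2r/\delta)^r}{\max\{1,s(t)|a(\chi)|,t|b(\chi)|\}^r}\le\frac{(2r/\delta)^r}{\max\{1,t\|\chi\|\}^D}.\tag{3}$$

**Clocks at almost all scales.** Choose an integer $H\ge2$ with $\ln H\ge(1-\gamma)\ln(8H)$, and set
$$\eta=\frac1{16H^2},\qquad y_0=\Big(\frac{17K}{\kappa^2}\Big)^2,\qquad\delta=\frac\kappa{32(y_0+3)},$$
$$M=8(2r/\delta)^r,\qquad c_0=\frac\kappa{16}e^{-2(y_0+1)}.$$
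Take $Q$ from Lemma A.4, and put $L=\lceil Q/\gamma\rceil$ and $\beta=\min\{\kappa/4,e^{-2^L}/3\}$. These constants depend only on $\alpha,K,\gamma$.

A *clock at scale $t$* is a quiet character with
$$\operatorname{Re}b(\chi)\le\eta/t,\qquad1/t\le|\operatorname{Im}b(\chi)|\le2/t.$$

Fix a regular $t\in[N^{7\gamma},N]$ and let $t_0=\delta t$. Let $E$ be the set given by Lemma A.2(a) for $\mathcal B(t)$. With $B'$ an independent copy of $B$, define
$$f(x)=\mathbf 1_E(x)\Pr\{|J(x)|>2K\sqrt{t_0}\},\qquad F(y)=\mathbb Ef(U_{t,\delta}+B'_{yt_0}).$$
We bound $F$ on two ranges by conditioning on $\upsilon,\upsilon'$.

- For $0\le y\le1$, we have $2T\le t_0\le v\le N^{6\gamma}+3t_0\le4t_0$. So (1) gives $F(y)\le2\beta$.
- For $y_0\le y\le y_0+1$, the total times satisfy $\theta\le\kappa s(t)/32$ and $y_0t_0\le\tau\le\kappa t/32$. Since $|1-e^{-z}|\le|z|$ for $\operatorname{Re}z\ge0$, the walk lies outside $E$ with probability at most $\kappa/8$. Also $\kappa^2\sqrt\tau/8>2K\sqrt{t_0}$. So (2) gives $F(y)\ge\kappa/8$.

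Write $f=\sum_\chi\hat f(\chi)\chi$, where $|\hat f(\chi)|\le|E|/|G|\le4/|\mathcal B(t)|$. Then
$$F(y)=\sum_\chi c_\chi e^{-yt_0b(\chi)},\qquad c_\chi=\hat f(\chi)\,\mathbb E\chi(U_{t,\delta}).$$
By (3) and regularity, $\sum_\chi|c_\chi|\le M$. Characters that are not quiet have $\|\chi\|>N$, so their total contribution is $O(N^{4-D})=o(1)$, uniformly in $y\ge0$.

Since $F\ge0$, the sum over quiet characters satisfies the hypotheses of Lemma A.4. Thus there is a clock at scale $\delta2^{-\ell}t$ for all but a $\gamma$ fraction of $\ell\in[L]$.

The regular $t\in[N^{7\gamma},N]$ have logarithmic measure at least $(1-8\gamma)\ln N$. By averaging, a single $\ell$ works on a subset of measure at least $(1-9\gamma)\ln N$. Hence the scales in $[1,N^{1-3\gamma}]$ that carry a clock have measure at least $(1-12\gamma)\ln N$.

Averaging over geometric progressions of ratio $8H$ now gives clocks $\chi_1,\dots,\chi_k$ at scales $t_1<\dots<t_k$ with
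$$1\le t_j\le N^{1-3\gamma},\qquad t_{j+1}\ge8Ht_j,\qquad k\ge\frac{(1-12\gamma)\ln N}{\ln(8H)}.\tag{4}$$
In particular, $H^k\ge N^{1-13\gamma}$ and $k=O(\log N)$.

**Characters that locate the mean.** Let $d=N^{1/2+4\gamma}$, and let $u$ range over the multiples of $d$ in $[0,N]$. Put
$$g_u(x)=\Pr\{\emptyset\ne J(x)\subset(u-d/2,u+d/2)\},$$
so that $\sum_ug_u\le1$.

For $W=U_{N,1}+C_u$, we have $N\le v\le4N$ and $|m-u|\le N^{1/2+3\gamma}$. So (1) gives $\mathbb Eg_u(W)\ge\kappa$. By (3) and Fourier inversion, every atom of $W$ has mass at most $(2r)^r\Phi(N)/|G|$. Summing over $u$ yields
$$\kappa N/d\le(2r)^r\Phi(N).$$
Choose a regular $t_*\in[N^{1-2\gamma},N]$. Then
$$|\mathcal B(t_*)|\ge\Phi(N)/2\ge N^{1/2-5\gamma}.\tag{5}$$
Every $\xi\in\mathcal B(t_*)$ is quiet and has $|b(\xi)|\le N^{-1+2\gamma}$.

**Multiplying the two families.** We claim that the characters
$$\xi\prod_{j=1}^k\chi_j^{e_j},\qquad\xi\in\mathcal B(t_*),\quad e_j\in\{0,\dots,H-1\},$$
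are distinct. Otherwise $\xi\bar\xi'\prod_j\chi_j^{d_j}=1$ for some $\xi,\xi'\in\mathcal B(t_*)$ and some integers $|d_j|<H$, not all zero. Let $t$ be the smallest $t_j$ with $d_j\ne0$.

Apply Lemma A.2(b) to $b$. The factors are $\xi$, $\bar\xi'$, and $|d_j|$ copies of $\chi_j$ or $\bar\chi_j$ for each $j$. By (4), the imaginary part of the sum of their $b$-values has absolute value at least
$$\frac1t\Big(1-2H\sum_{i\ge1}(8H)^{-i}-2N^{-\gamma}\Big)\ge\frac1{2t}.$$
Since $b(1)=0$, the lemma bounds the same quantity by
$$\frac1t\Big(H\sqrt\eta\sum_{i\ge0}(8H)^{-i/2}+2N^{-\gamma/2}\Big)^2\le\frac{1/4+o(1)}t.$$
This contradiction proves the claim.

Each of these characters is a product of $O(\log N)$ quiet characters. By Lemma A.2(b) applied to $a$, it belongs to
$$\mathcal C\triangleq\{\chi:|a(\chi)|\le N^{-1+3\gamma}\}.$$
Therefore
$$|\mathcal C|\ge N^{3/2-18\gamma}.\tag{6}$$

**Few characters ignore small outcomes.** Now let $E$ be the set given by Lemma A.2(a) for $\mathcal C$, and put $s=N^{1-4\gamma}$. For $\theta\in[s,2s]$, we have $\Pr\{A_\theta\notin E\}\le4N^{-\gamma}$ and $\theta h^2\ge N^{2\gamma}\ge2T$. So (1) gives
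$$\Pr\{A_\theta\in E,\ \theta h\in J(A_\theta),\ |J(A_\theta)|\le Kh\sqrt{2s}\}\ge\kappa/2.$$
Let $\bar p(x)=\max_{\theta\in[s,2s]}\Pr\{A_\theta=x\}$. An interval of length at most $Kh\sqrt{2s}$ contains $\theta h$ for a set of $\theta$ of measure at most $K\sqrt{2s}$. Integrating over $\theta$ therefore gives
$$\kappa s/2\le K\sqrt{2s}\sum_{x\in E}\bar p(x).$$

By Lemma A.3, each atom is $(6/s)$-Lipschitz on $[s,3s]$. Considering the triangle to the right of the maximizer shows that
$$\int_s^{3s}\Pr\{A_\theta=x\}\,d\theta\ge s\,\bar p(x)^2/12.$$
Summing over $x$ gives $\sum_x\bar p(x)^2\le24$. Cauchy–Schwarz then gives $|E|\ge\kappa^2s/(192K^2)$. Since $|E|\le4|G|/|\mathcal C|$,
$$|G|\ge\frac{\kappa^2}{768K^2}N^{1-4\gamma}|\mathcal C|.\tag{7}$$

**Combining the bounds.** Equations (6) and (7) give $|G|=\Omega(N^{5/2-22\gamma})$, which exceeds $n^{5/2-25\gamma}$ for large $n$.

The proofs of (5) and (7) used only $\beta\le\kappa/4$. Since $\mathcal B(t_*)\subseteq\mathcal C$, they give $|G|=\Omega(N^{3/2-9\gamma})$ under that assumption alone. This proves the second statement. ∎

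### B.2 Proof of Theorem 4.1

**Privacy and error of the sums.** The total noise $\zeta$ in $\mathsf{Sum}_k$ is the difference of two independent geometric variables, so $\Pr\{\zeta=j\}\propto e^{-\varepsilon|j|/(4k)}$. One user changes the rounded sum by at most $2k$. Hence $\mathsf{Sum}_k$ is $\varepsilon/2$-DP. Each user takes part in two such sums, so Algorithm 1 is $\varepsilon$-DP. Its group has order $(4n\lceil\sqrt n\rceil+1)(4nk_2+1)$.

Wrap-around requires $|\zeta|>nk$, so the lifted value always differs from the rounded sum by at most $3|\zeta|$. Also $\mathbb E\zeta^2\le32k^2/\varepsilon^2$. Given the inputs, the root mean squared error is therefore at most $17/\varepsilon$ plus that of rounding. The rounding term is at most $1/2$ when $k\ge\sqrt n$. It is at most $\sqrt{\sum_iy_i}$ when $k=1$ and all $y_i\ge0$.

**Coverage and length.** Consider any sequence of instances with $v=n\sigma^2\to\infty$. In arm $j$, put $m_j=\sum_iX_i$ and $q_j=\sum_iX_i^2$. We have $\hat m_j-m_j=O_P(1)$, so Lindeberg's theorem gives
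$$(\hat m_{\mathsf t}-\hat m_{\mathsf c}-n\Delta)/\sqrt v\ \xrightarrow{d}\ N(0,1).\tag{8}$$
Boundedness gives $\mathrm{Var}((X-\mathbb EX)^2)\le4\mathrm{Var}(X)$. By Chebyshev's inequality,
$$\sum_j(q_j-m_j^2/n)=v+O_P(\sqrt v).\tag{9}$$

Next, $|\hat m_j^2-m_j^2|/n\le3|\hat m_j-m_j|=O_P(1)$. In case 1, $\mathbb Eq_j\le2v$, so $\hat q_j-q_j=O_P(\sqrt v)$. In case 2, $\hat q_j-q_j=O_P(1)$. Thus $\hat v/v\to1$ in probability in both cases.

The coverage tends to $\Pr\{|N(0,1)|\le z\}>1-\alpha$, and $\sqrt n|\mathcal I|/\sigma\to2z<K$ in probability. Since the sequence was arbitrary, a uniform threshold $T$ exists. ∎

### B.3 Proof of Theorem 4.2

Keep step 1 of Algorithm 1 and replace step 2 as follows. Put
$$c=1+2/\varepsilon,\qquad g=\lceil8/\alpha\rceil,\qquad\ell_{\max}=\lceil\log_\Lambda n\rceil.$$
Each arm has registers $0,\dots,\ell_{\max}$, each in $\mathbb Z_g$, which gives the stated group size.

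User $i$ draws an exponential variable $\mathcal E_i$ of rate $X_i^2+c/n$. In register $\ell$, the user sends a fresh uniform element if $\mathcal E_i\le\Lambda^{-\ell}/c$, and zero otherwise. Let $\ell_*$ be the highest nonzero register of the sum, or $-1$ if there is none. The server sets $\hat q=c\Lambda^{\ell_*+1}\ln g$ in each arm and returns
$$\Big(\hat m_{\mathsf t}-\hat m_{\mathsf c}\pm z_{1-\alpha/8}\sqrt{\hat q_{\mathsf t}+\hat q_{\mathsf c}}\Big)\Big/n.$$

**Privacy.** Given the data, $\mathcal E=\min_i\mathcal E_i$ is exponential with rate $q+c$, where $q=\sum_iX_i^2$. The registers with $\mathcal E\le\Lambda^{-\ell}/c$ are independent and uniform, and the others are zero. So they are a randomized function of $\mathcal E$ censored at $1/c$. Changing $q$ by at most one changes the density of this variable, and its censoring probability, by a factor of at most $e^{1/c}\le e^{\varepsilon/2}$. Composition with step 1 gives $\varepsilon$-DP.

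**Coverage.** Except with probability $2/g$, the highest uniform register, if there is one, is nonzero, and $\mathcal E\le\ln g/(q+c)$. On this event $\hat q\ge q$. Indeed, either $\ell_*=\ell_{\max}$ and $\hat q\ge n$, or $\mathcal E>\Lambda^{-\ell_*-1}/c$.

By (9), $q_{\mathsf t}+q_{\mathsf c}\ge(1-o_P(1))v$. Together with (8), this bounds the probability of missing $\Delta$ by $4/g+\alpha/4+o(1)$ as $v\to\infty$. That is less than $\alpha$ once $v\ge T(\alpha,\varepsilon)$.

**Expected length.** We always have $\hat q\le\max\{c,\Lambda/\mathcal E\}\ln g$. Moreover, $\mathbb E[\mathcal E^{-1/2}\mid q]=\sqrt{\pi(q+c)}$, and $\mathbb Eq\le2v$ on $\mathcal P_0$. For $v\ge c$, Jensen's inequality gives $\mathbb E\sqrt{\hat q}=O(\sqrt{\Lambda v\ln g})$. Hence $\mathbb E|\mathcal I|\le C\sqrt\Lambda\,\sigma/\sqrt n$. ∎
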